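# A sum rule for forgetting in cross-situational lexicon acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who counts word-object co-occurrences and chooses referents in proportion to the counts (Weber's law) keeps a positive error forever, but forgetting can improve its performance. We determine how far this improvement can go for $N$ objects and contexts containing $C$ confounders. Subtracting a constant from the counts makes the error decay as $1/t$ with the number of trials $t$, though only inside a window of word frequencies. For every order-preserving forgetting law, the decay exponent of the error, integrated over the log-odds of the word frequency, is at most $\ln[(N-1)/C]$. Subtractive forgetting attains this bound, and so does a law that learns words of every frequency. We characterize the exponents that can be achieved simultaneously by the words of any lexicon. The best power law for the whole lexicon is $t^{-1/m}$ with an explicit integer $m$, which equals 2 for a Zipfian lexicon with $N\ge 2C^2+2$. The Zipfian optimum can be reached only if the forgetting law changes with age.

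## I. INTRODUCTION

A child who hears a new word is usually surrounded by many things that the word could name [1]. One way to resolve this ambiguity is to compare different uses of the word and retain what they share. This strategy, known as cross-situational learning, is easy to implement [2] and is available to human subjects in the laboratory [3]. Its mathematical theory is best developed for ideal learners, whose learning times are known for uniform and nonuniform lexicons [4–6] and for infinite sets of candidate meanings [7].

Tilles and Fontanari [8] studied a minimal associative learner that counts co-occurrences and picks the object with the largest count. With $N$ objects and $C$ confounders per context, its error on a word decays exponentially, at the rate $\ln[(N-1)/C]$ per presentation. Since this is far better than human performance, they added two limitations. The referent is chosen with probability proportional to its count, in the spirit of Weber's law, and a constant is subtracted from the counts whenever the word is absent. Their simulations of 27-trial experiments showed that the second limitation partly repairs the damage done by the first. They did not solve this version of the model.

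Later studies also adopted particular forms of memory decay. Yurovsky and Frank [9] used a power law to model experiments, and Ibbotson et al. [10] found that an intermediate amount of forgetting filters out spurious associations. Holehouse and Blythe [11] calculated learning times under exponential decay, for a learner that permanently discards meanings falling too far behind.

Here we let the form of the decay be the unknown. How much of the loss caused by Weber's law can forgetting recover, and which way of forgetting recovers the most? We find that forgetting can remove the error entirely, but that the speeds at which words of different frequencies are learned obey a sum rule, Eq. (15), whose bound is the learning rate of the minimal learner. We also find the exact condition for a set of learning exponents to be attainable, Eq. (16), and the optimal power law for a whole lexicon, Eq. (18).

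We define the model in Sect. II and solve the subtractive law of Ref. [8] for long times in Sect. III. Section IV contains the sum rule and its converse. In Sect. V we examine what can be done by laws that do not change with age, and in Sect. VI we discuss the scope of the results.

## II. LEARNING SCENARIO AND FORGETTING LAWS

There are $N$ words and $N$ objects, and word $h$ names object $h$. In each of a sequence of independent trials, word $h$ is uttered with probability $f_h>0$. It is accompanied by object $h$ and by $C$ confounders drawn uniformly without replacement from the other objects, where $1\le C\le N-2$. We write

$$\lambda=\frac{C}{N-1},\qquad \alpha=\ln\frac{N-1}{C}, \tag{1}$$

so that $\lambda$ is the probability that a given confounder is present.

The learner keeps confidences $p_{hi}$, initially zero. When word $h$ is uttered, $p_{hi}$ increases by one for each object $i$ in the context. In the $n$th trial in which word $h$ is not uttered, every $p_{hi}$ is replaced by $\varphi_n(p_{hi})$. A *forgetting law* is any sequence of maps, common to all words and objects, such that

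$$0\le\varphi_n(p)\le p,\qquad \varphi_n(p)\le\varphi_n(p')\quad\text{for }p\le p'. \tag{2}$$

Thus forgetting never strengthens an association and never reverses the order of two associations. The law is *age-independent* if $\varphi_n=\varphi$ for all $n$. When tested on word $h$, the learner selects object $i$ with probability $p_{hi}/\sum_jp_{hj}$, or uniformly if the sum vanishes.

The expected error on a word depends on that word only through its frequency $f$. We use the odds $r=f/(1-f)$ and the log-odds $x=\ln r$, and denote the expected error after $t$ trials by $\epsilon_x(t)$. The word is *learned* if $\epsilon_x(t)\to0$. The lexicon error is $E(t)=N^{-1}\sum_h\epsilon_{x_h}(t)$.

Let $X_t$ be the confidence in the correct object and $Y_t$ the confidence in a fixed confounder. By Eq. (2), $Y_t\le X_t\le t$. Writing $\langle\cdot\rangle$ for expectation and setting $0/0=1$, we have

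$$\tfrac12\langle Y_t/X_t\rangle\le\epsilon_x(t)\le(N-1)\langle Y_t/X_t\rangle. \tag{3}$$

The last trial reinforces the confounder with probability $\lambda f$, so Jensen's inequality gives

$$\epsilon_x(t)\ge\frac{\lambda f}{2(\langle X_{t-1}\rangle+1)}\ge\frac{\lambda f}{2t}. \tag{4}$$

Exponential learning is therefore impossible, and we measure performance by the *learning exponent*

$$\kappa(x)=\liminf_{t\to\infty}\frac{-\ln\epsilon_x(t)}{\ln t}\in[0,1]. \tag{5}$$

Below, $c$ and $K$ denote positive constants that do not depend on time and may change from line to line.

## III. SUBTRACTIVE FORGETTING

The law of Ref. [8] is $\varphi(p)=(p-\beta)^+$ with $\beta>0$. Each confidence is then a reflected random walk $W_t=(W_{t-1}+\xi_t)^+$ with bounded independent steps.

We recall some standard facts [12]. If $S_t$ is the sum of the first $t$ steps, then $W_t=S_t-\min_{k\le t}S_k$, which has the law of $\max_{k\le t}S_k$. For drift $v>0$, $W_t/t\to v$ almost surely and $P(W_t<vt/2)$ is exponentially small. For negative drift, $W_t$ increases in law to a stationary variable $W$ with

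$$P(W>y)\le e^{-cy}. \tag{6}$$

For zero drift and nonzero variance,

$$\langle W_t^2\rangle\le Kt,\qquad P(W_t\le y)\le K(y+1)/\sqrt t. \tag{7}$$

The first bound is Doob's inequality. For the second, stop $S$ when it leaves $[-\sqrt t,y]$. By optional stopping, it leaves at the lower end with probability $O((y+1)/\sqrt t)$, and its mean exit time is $O((y+1)\sqrt t)$.

### A. Learning a single word

The drifts of $X_t$ and $Y_t$ are $v=(1-f)(r-\beta)$ and $v'=(1-f)(\lambda r-\beta)$.

If $r<\beta$, then $\langle X_t\rangle$ is bounded and the word is not learned, by Eq. (4). If $r>\beta/\lambda$, all confidences grow linearly and

$$1-\epsilon_x(t)\to\frac{r-\beta}{(C+1)r-N\beta}<1. \tag{8}$$

This limit decreases with $r$. It is a long-time counterpart of the observation in Ref. [8] that frequent words are not always learned better.

If $\beta<r<\beta/\lambda$, only the correct confidence grows. The quantity $t/\sum_jp_{hj}$ tends to $1/v$ in probability and exceeds $2/v$ with exponentially small probability. Since $\langle Y_t^2\rangle$ is bounded, $\epsilon_x(t)\sim(N-1)\langle W\rangle/(vt)$, where $W$ is the stationary confidence in a confounder.

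The constant is explicit when $1/\beta$ is an integer. Then the undershoot $I=(-W-\xi)^+$ is either $0$ or $\beta$. Stationarity of the first two moments gives $\langle I\rangle=-v'$ and $\beta\langle I\rangle=2v'\langle W\rangle+(1-f)(\lambda r+\beta^2)$, whence

$$\epsilon_x(t)\sim\frac{C\,r(1+r)(1+\beta)}{2(\beta-\lambda r)(r-\beta)}\,\frac1t. \tag{9}$$

At the edge $r=\beta/\lambda$, $X_t$ grows linearly while $\langle Y_t\rangle$ is of order $\sqrt t$ by Eq. (7), so the error is of order $t^{-1/2}$. At the edge $r=\beta$, Eqs. (4) and (7) give $\epsilon_x(t)\ge ct^{-1/2}$, and Eqs. (6) and (7) give, for large $K$,

$$\langle Y_t/X_t\rangle\le P(Y_t>K\ln t)+\langle\min\{1,K\ln t/X_t\}\rangle=O(t^{-1/2}\ln^2t).$$

Hence *a word is learned if and only if*

$$\beta\le r\le\beta/\lambda, \tag{10}$$

*with $\kappa=1$ inside this window and $\kappa=1/2$ at its edges.* On the $x$ axis the window has width $\alpha$ for every $\beta$.

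In Ref. [8] the confidences of a word are reset to $1/N$ whenever they all vanish. By induction on $t$, this raises each confidence by at most $1/N$, which could affect only the constant in the $1/t$ law. That constant is also unchanged. Inside the window, with probability tending to one, no reset occurs during $[t/2,t]$ and the confounder visits zero in that period, after which its two versions coincide.

### B. Learning the whole lexicon

By Eq. (10), some $\beta$ allows every word to be learned exactly when $\max_hr_h/\min_hr_h\le(N-1)/C$. For equal frequencies the suitable values are $C/(N-1)^2\le\beta\le1/(N-1)$.

For a Zipfian lexicon, $f_h=1/(hH)$ with $H=\sum_{k=1}^N1/k$, so $r_h=1/(hH-1)$. The ranks $k,\ldots,l$ fit into one window if and only if $(lH-1)/(kH-1)\le(N-1)/C$. For $k=C+1$ and $l=N$ this reduces to $H\ge1$. Any longer range has $k\le C$ and $l-k\ge N-C$, so its ratio exceeds $l/k\ge N/C$. Thus *the best subtractive law learns exactly $N-C$ words of a Zipfian lexicon.*

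## IV. ARBITRARY FORGETTING LAWS

### A. The sum rule

The restriction on all laws comes from the fact that a confounder of a frequent word has the same statistics as the correct object of a rarer word. To make this exact, let $Z_x(s)$ be a confidence that starts at zero, is reinforced at Poisson rate $e^x$, and undergoes $\varphi_1,\varphi_2,\ldots$ at the events of an independent Poisson process of rate one. By Eq. (2), extra reinforcements cannot lower it, so $Z_x(s)$ is stochastically increasing in $x$.

For a word with odds $r$, let the trials occur at Poisson rate $1+r$, and let $\bar\epsilon_x(s)$ be the expected error at time $s$. Then $X$ has the law of $Z_x(s)$ and $Y$ has the law of $Z_{x-\alpha}(s)$. The number of trials falls below half its mean with exponentially small probability. Any bound $O(t^{-k})$ or $o(t^{-k})$ on $\epsilon_x(t)$ therefore gives the same bound on $\bar\epsilon_x(s)$.

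Let $y,M>0$. If $Y\ge y$ and $X<My$, then $Y/X>1/M$. Markov's inequality and Eq. (3) yield

$$P\big(Z_x(s)\ge My\big)\ge P\big(Z_{x-\alpha}(s)\ge y\big)-2M\bar\epsilon_x(s). \tag{11}$$

We call a set of words, or of log-odds, *separated* if any two of its log-odds differ by at least $\alpha$. Take separated values $x_1<\cdots<x_m$ and suppose that $P(Z_{x_1-\alpha}(s)\ge y)\ge q>0$. Since $x_{j+1}-\alpha\ge x_j$, stochastic monotonicity allows us to apply Eq. (11) at $x_1,\ldots,x_m$ in turn. With $M_j=q/[4m\bar\epsilon_{x_j}(s)]$ each step costs probability $q/(2m)$, and so

$$P\big(Z_{x_m}(s)\ge yM_1\cdots M_m\big)\ge q/2. \tag{12}$$

A confidence never exceeds its number of reinforcements, so $\langle Z_{x_m}(s)\rangle\le e^{x_m}s$. Another use of Markov's inequality gives

$$\prod_{j=1}^m\bar\epsilon_{x_j}(s)\ge\Big(\frac q{4m}\Big)^m\frac{q\,y}{2e^{x_m}s}. \tag{13}$$

A confidence is at least one if the latest event was a reinforcement. For $s\ge1$ we may therefore take $y=1$ and $q=1/[2(1+e^{\alpha-x_1})]$, whatever the law. It follows that every separated set satisfies

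$$\kappa(x_1)+\cdots+\kappa(x_m)\le1. \tag{14}$$

In particular, $\sum_{j\in\mathbb Z}\kappa(x+j\alpha)\le1$ for all $x$. The function $\kappa$ is measurable because $\epsilon_x(t)$ is a polynomial in $f$. Integrating over $0\le x<\alpha$, we conclude that *every forgetting law obeys the sum rule*

$$\int_{-\infty}^{\infty}\kappa(x)\,dx\le\ln\frac{N-1}{C}. \tag{15}$$

By Eq. (10), subtractive forgetting attains equality. Other laws can redistribute the area under $\kappa$ but cannot enlarge it.

### B. Learning the whole lexicon with optimal forgetting

We now show that Eq. (14) is the only obstruction. Let the words have log-odds $x_1,\ldots,x_N$, and prescribe numbers $\kappa_h\ge0$ such that

$$\sum_{h\in\mathcal A}\kappa_h\le1\quad\text{for every separated set of words }\mathcal A. \tag{16}$$

Let $\theta_h$ be the largest of these sums over the separated sets whose log-odds are all at most $x_h$. Then $\kappa_h\le\theta_h\le1$. If $x_k\le x_h-\alpha$, word $h$ can be added to any set admissible for $\theta_k$, so $\theta_k\le\theta_h-\kappa_h$.

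Choose $\delta>0$ so small that $x_k>x_h-\alpha$ implies $x_k>x_h-\alpha+2\delta$ for all $h,k$. Put $\beta_k=e^{x_k-\delta}$ and

$$\varphi_n(p)=\max_k\,\min\big\{(p-\beta_k)^+,\;n^{\theta_k}\big\}. \tag{17}$$

This law satisfies Eq. (2). Fix a word $h$ with $\kappa_h>0$.

For its confounders, split the maximum according to whether $x_k\le x_h-\alpha$. For $n\le t$ this gives

$$\varphi_n(p)\le\max\{p-\beta',\,t^{\theta_h-\kappa_h}\},\qquad\beta'=\lambda r_he^{\delta}.$$

Up to trial $t$, the excess $(Y-t^{\theta_h-\kappa_h})^+$ is thus dominated by a confounder's confidence under subtractive forgetting with parameter $\beta'$. That walk has negative drift, so $\langle Y_t\rangle\le t^{\theta_h-\kappa_h}+K$ by Eq. (6).

For the correct object, use $\varphi_n(p)\ge\min\{p-\beta_h,n^{\theta_h}\}$. Let $S$ be the walk with step $+1$ when the word is uttered and $-\beta_h$ otherwise, which has positive drift. Except with exponentially small probability, the word is absent at least $n_0=(1-f_h)t/4$ times in the first $t_0=\lfloor t/2\rfloor$ trials. In that case induction from $t_0$ gives

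$$X_t\ge\min\Big\{S_t-S_{t_0},\;n_0^{\theta_h}-\max_{k\le t}(S_k-S_t)\Big\}.$$

The first entry exceeds $ct$ except with exponentially small probability. The maximum in the second entry is a reflected walk with negative drift and obeys Eq. (6). Hence $P(X_t<ct^{\theta_h})\le K\exp(-ct^{\theta_h})$, and

$$\langle Y_t/X_t\rangle\le\frac{\langle Y_t\rangle}{ct^{\theta_h}}+P(X_t<ct^{\theta_h})=O(t^{-\kappa_h}).$$

Together with Eqs. (3) and (14), this proves that *a forgetting law with $\epsilon_{x_h}(t)=O(t^{-\kappa_h})$ for every word exists if and only if condition (16) holds.*

Now let $m$ be the size of the largest separated set of words. The choice $\kappa_h=1/m$ is admissible, so *some forgetting law achieves*

$$E(t)=O(t^{-1/m}), \tag{18}$$

*and none achieves $E(t)=o(t^{-1/m})$.* Indeed, the latter would make the product in Eq. (13) of order $o(1/s)$. The optimal exponent of a lexicon is always one of $1,\frac12,\frac13,\ldots$

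For a Zipfian lexicon, $r_1/r_N=N+(N-1)/(H-1)>e^{\alpha}$, so $m\ge2$. If $N\ge2C^2+2$, then $H>2$ and $r_1/r_N<2N<e^{2\alpha}$, so $m=2$. The optimal decay is then $t^{-1/2}$. For $N=60\,000$ this covers every $C\le173$.

## V. FORGETTING WITHOUT AGEING

The law (17) depends on age, and the familiar age-independent laws cannot replace it. Suppose that the loss $p-\varphi(p)$ tends to a limit $\beta\in[0,\infty]$ as $p\to\infty$. If $r<\beta$, the excess of $X_t$ over a large constant is dominated by a reflected walk with negative drift, and Eq. (4) keeps the error away from zero. If $\lambda r>\beta$, then above a large constant $Y_t$ dominates a walk with positive drift. It grows linearly with positive probability, and Eq. (3) again keeps the error away from zero. Such a law learns no word outside the window (10). In particular, exponential decay ($\beta=\infty$) learns no word at all.

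### A. Learning words of every frequency

The window can be escaped by consolidating the confidence at checkpoints. Take integers $0=a_1<a_2<\cdots$ and parameters $\beta_k\in(0,\infty]$, and set

$$\varphi(p)=\max\{a_k,\,p-\beta_k\}\qquad\text{for }a_k\le p<a_{k+1}. \tag{19}$$

We call $[a_k,a_{k+1})$ the $k$th block. Blocks of logarithmic length will produce sublinear growth with an exponent that depends on the frequency. We borrow this mechanism from random walks in random environments [13].

To treat $X$ and $Y$ together, consider a confidence that in each trial is reinforced with probability $f_+$ and undergoes $\varphi$ with probability $f_-$, where $f_+/f_-=e^x$. For $e^x<\beta$ let $\gamma=\gamma(x,\beta)$ be the positive root of

$$e^x(e^{\gamma}-1)=1-e^{-\beta\gamma}, \tag{20}$$

and otherwise put $\gamma=0$. In all cases $\gamma\le\gamma(x,\infty)=\ln(1+e^{-x})$.

Consider a block of length $L$ and parameter $\beta$. Let $D$ be the height above its checkpoint, so $D<1$ on entry, and let $T$ be the time needed to leave the block. In one trial the mean increment of $e^{zD}$ lies between $F(z)e^{zD}$ and $F(z)e^{zD}+1$, where

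$$F(z)=f_+(e^z-1)-f_-(1-e^{-\beta z}).$$

Since $F(\gamma)=0$, $F'(\gamma)\ge0$ and $F''\ge f_+$, we have $F(\gamma+\eta)\ge f_+\eta^2/2$ for $\eta>0$. Optional stopping with $z=\gamma$ and with $z=\gamma+1/(L+1)$ gives, respectively,

$$P(T\le t)\le(e^{\gamma}+t)e^{-\gamma L},\qquad\langle T\rangle\le KL^2e^{\gamma L}. \tag{21}$$

The second bound holds from any starting height, with $K$ independent of $\beta$ and $L$.

Now choose pairs $(\omega_j,b_j)$, $j=0,1,\ldots$, with $\omega_j>0$ and $0<b_j\le\infty$. Block $k$ has type $j$ if $2^j$ is the highest power of two dividing $k$. We give it the parameter $\beta_k=b_j$ and the length $\lceil\min\{\omega_j,\ln(k+1)\}\ln(k+1)\rceil$, so that $a_k=k^{1+o(1)}$. Define

$$g(x)=\sup_j\omega_j\gamma(x,b_j),\qquad\theta(x)=\frac1{1+g(x)}. \tag{22}$$

We call an event negligible if its probability decays faster than every power.

If $g<\infty$, each of the first $n$ blocks has mean exit time at most $n^{g+o(1)}$ from any height. Applying Markov's inequality over successive periods of twice that length, we see that for any $\eta>0$ a total crossing time above $n^{1+g+\eta}$ is negligible.

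Conversely, for $0<g'<g$ choose $j$ with $\omega_j\gamma(x,b_j)>g'$. A fixed fraction of the blocks $k\in[n/2,n]$ have type $j$. By Eq. (21), for large $n$ each of them takes longer than $n^{g'}$ with probability at least $1/2$, given the past. A total crossing time below $cn^{1+g'}$ is therefore negligible. For $g=0$ it suffices to note that the total is at least $n$.

Inverting these estimates shows that, for every $\eta>0$ and outside a negligible event, one plus the confidence at trial $t$ lies between $t^{\theta(x)-\eta}$ and $t^{\theta(x)+\eta}$. This applies to $X$ at $x$ and to $Y$ at $x-\alpha$. The ratio $Y_t/X_t$ is at most $(1+Y_t)/(1+X_t)$. It is at least half that quantity on the event $Y_t\ge1$, whose probability is at least $\lambda f$. By Eq. (3),

$$\kappa(x)=\theta(x)-\theta(x-\alpha). \tag{23}$$

The simplest choice is $\omega_j=1$ and $b_j=\infty$. Forgetting then rounds a confidence down to the nearest point of a grid with logarithmic spacing, and

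$$\kappa=\frac1{1+\ln(1+1/r)}-\frac1{1+\ln[1+1/(\lambda r)]}>0. \tag{24}$$

*This single age-independent law learns every word, for all frequencies and all admissible $N$ and $C$.* Since $\theta$ rises from 0 to 1, it also attains equality in the sum rule.

### B. Learning a band of frequencies

Suppose that the log-odds of the lexicon lie in an interval $[x_-,x_+]$ of width $w$, with $x_+\le0$ (no frequency exceeds $1/2$). We construct a law whose $\theta$ rises linearly from 0 at $x_0=x_--\alpha$ to 1 at $x_+$. This requires $g$ to equal the convex function $G(x)=(x_+-x)/(x-x_0)$ on $(x_0,x_+]$.

For $b\le1$, the function $\gamma(x,b)$ is decreasing and concave on $x\le\ln b$. Indeed, its inverse $\psi(\gamma)=\ln[(1-e^{-b\gamma})/(e^\gamma-1)]$ has $\psi'(0^+)=-(1+b)/2$ and

$$4\psi''(\gamma)=\frac1{\sinh^2(\gamma/2)}-\frac{b^2}{\sinh^2(b\gamma/2)}\le0.$$

Fix a rational $y\in(x_0,x_+)$. The ratio $|\partial_x\gamma|/\gamma$ at $y$ is continuous in $b$ and diverges as $b\downarrow e^y$. At $b=e^{x_+}$, concavity bounds it by $1/(x_+-y)$, which is less than $|G'(y)|/G(y)$. Hence there are $b\in(e^y,e^{x_+})$ and $\omega>0$ for which $\omega\gamma(\cdot,b)$ is tangent to $G$ at $y$. This function lies below the common tangent up to $\ln b$ and vanishes afterwards, so it never exceeds $G$.

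Use all these pairs in Eq. (22). Then $g\le G$, with equality at the rationals, and monotonicity of $g$ gives $g=G$ and $g(x_0)=\infty$. By Eq. (23), *an age-independent law gives every word in the band the exponent*

$$\kappa=\frac{\alpha}{w+\alpha}. \tag{25}$$

For a Zipfian lexicon this tends to the optimal value $1/2$ as $N\to\infty$ at fixed $C$. It is about $0.44$ for $N=60\,000$ and $C=10$.

### C. The need for ageing

At finite $N$ the value $1/2$ cannot be reached. The reason is that, without ageing, any increase in frequency strictly raises a growth exponent lying between 0 and 1. To prove this, fix an age-independent law and assume that

$$P\big(Z_x(s)\ge s^{\sigma}\big)\ge q\quad\text{for all large }s, \tag{26}$$

where $0<\sigma<1$ and $q>0$. Let $x'>x$, and write $r=e^x$, $r'=e^{x'}$ and $f=r/(1+r)$.

Let $T_n(p)$ be the mean time for $Z_x$, started at $p$, to reach $[n,\infty)$. It is nonincreasing in $p$. Applying Eq. (26) to successive periods of length $n^{1/\sigma}$ gives $T_n(0)\le Kn^{1/\sigma}$. The nondecreasing functions $T_n(0)-T_n(p)$ are bounded by $T_{\lceil p\rceil}(0)$, so by Helly's theorem a subsequence converges pointwise. The limit $u$ is nondecreasing, with $u(0)=0$ and $u(p)\le K(p+1)^{1/\sigma}$. The first-step equation for $T_n$ becomes

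$$r\Delta(p)=1+u(p)-u(\varphi(p)),\qquad\Delta(p)=u(p+1)-u(p). \tag{27}$$

In particular, $\Delta\ge1/r$.

Cut the fall from $p$ to $\varphi(p)$ at the points $p_j=\max\{p-j,\varphi(p)\}$, $j\ge0$. Put $d_j=u(p_j)-u(p_{j+1})$ and $R_j=\sum_{i\ge j}d_i$. If $j\ge1$ and $R_j>0$, then Eq. (27) at $p_j$, together with $\varphi(p_j)\le\varphi(p)$, gives $rd_{j-1}\ge R_j$. This says that $R_j\le fR_{j-1}$. Since $R_0\le r\Delta(p)$,

$$\sum_jd_j\le r\Delta(p),\qquad d_j\le f^{\,j}\,r\Delta(p). \tag{28}$$

We use two test functions. The first shows that $Z_{x'}$ climbs quickly. Let $\ell(y)=\inf\{\Delta(p):u(p)\le y\le u(p+1)\}$ and, for $1/2<\mu<1$, let

$$U(p)=\int_0^{u(p)}\ell(y)^{\mu-1}dy.$$

Then $U(p+1)-U(p)\ge\Delta(p)^\mu$. If $0\le b-a\le1$, every $p$ satisfies $p\le a$ or $p+1\ge b$. Consequently $\ell(y)\ge\min\{y-u(a),u(b)-y\}$ for $y$ between $u(a)$ and $u(b)$, and

$$U(b)-U(a)\le A_\mu[u(b)-u(a)]^\mu,\qquad A_\mu=2^{1-\mu}/\mu.$$

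Hölder's inequality and Eq. (28) give

$$\sum_jd_j^{\mu}\le\Big(\sum_jd_j\Big)^{2\mu-1}\Big(\sum_j\sqrt{d_j}\Big)^{2-2\mu}\le(1-\sqrt f)^{2\mu-2}[r\Delta(p)]^\mu.$$

The drift of $U(Z_{x'})$ at $p$ is therefore at least

$$\big[r'-A_\mu(1-\sqrt f)^{2\mu-2}r^\mu\big]\Delta(p)^\mu.$$

The bracket tends to $r'-r$ as $\mu\to1$. Fix $\mu$, depending only on $x$ and $x'$, for which it is positive. The drift then exceeds a positive constant. Moreover,

$$U(n)\le A_\mu\sum_{k<n}\Delta(k)^\mu\le A_\mu n^{1-\mu}u(n)^\mu\le Kn^{1/\sigma'},\qquad\frac1{\sigma'}=1-\mu+\frac\mu\sigma.$$

By optional stopping, $Z_{x'}$ reaches level $n$ in mean time at most $Kn^{1/\sigma'}$.

The second test function shows that $Z_{x'}$ does not fall back. With $u^{-1}(y)=\inf\{p:u(p)\ge y\}$ and $\delta>0$, let

$$V(p)=\int_{u(p)}^\infty e^{-\delta u^{-1}(y)}dy.$$

By Eq. (28), the drift of $V(Z_{x'})$ at $p$ is at most

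$$e^{-\delta p}\Delta(p)\Big[-r'e^{-\delta}+r+r\sum_{j\ge0}\big(e^{\delta(j+1)}-1\big)f^{\,j}\Big],$$

which is negative for small $\delta$. So $V(Z_{x'})$ is a positive supermartingale. The bounds on $u$ and $\Delta$ give $ce^{-\delta p}\le V(p)\le K(p+1)^{1/\sigma}e^{-\delta p}$. The probability of ever dropping below $n/2$ after reaching $n$ is thus at most $V(n)/V(n/2)\to0$. Taking $n$ to be a small multiple of $s^{\sigma'}$, we obtain

$$P\big(Z_{x'}(s)\ge cs^{\sigma'}\big)\ge1/3\quad\text{for all large }s. \tag{29}$$

Now take a separated set $x_1<\cdots<x_m$ with positive exponents, and suppose that $x_{j+1}-x_j>\alpha$ for some $j$. Put $\sigma_0=\kappa(x_1)+\cdots+\kappa(x_j)$, which lies in $(0,1)$ by Eq. (14). By Eq. (12), assumption (26) holds at $x=x_j$ for every $\sigma\in(0,\sigma_0)$. Use Eq. (29) at $x'=x_{j+1}-\alpha$, and apply Eq. (13) to the remaining words with $y=cs^{\sigma'}$. This gives $\kappa(x_{j+1})+\cdots+\kappa(x_m)\le1-\sigma'$. As $\sigma\uparrow\sigma_0$, the exponent $\sigma'$ tends to a limit larger than $\sigma_0$. Therefore

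$$\kappa(x_1)+\cdots+\kappa(x_m)<1. \tag{30}$$

The log-odds of the first and last words of a Zipfian lexicon differ by more than $\alpha$. Hence *every age-independent law leaves at least one of these two words with an exponent strictly below $1/2$.*

## VI. DISCUSSION

The scenario, the proportional choice rule, the subtractive law and the observation that the last two cooperate are due to Tilles and Fontanari [8]. The view of forgetting as a noise filter was developed by Ibbotson et al. [10]. Our solution of the subtractive law is an application of classical random walk theory. The main contributions of this paper concern all forgetting laws at once: the sum rule (15), the characterization (16), the optimum (18), and the results (24), (25) and (30) on laws without ageing. To our knowledge these have no counterpart in earlier work, which fixes the form of the decay [8–11]. The sum rule resembles Bode's sensitivity integral in control theory [14], where an improvement at some frequencies must be paid for at others. The fractional power in Sect. V C was suggested by an inequality for increasing events in percolation [15], although we do not use that inequality.

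The uniform choice of confounders is not essential. Suppose that object $i$ accompanies word $h$ with probability $\lambda_{hi}$, and let $\lambda_h=\max_{i\ne h}\lambda_{hi}\in(0,1)$. Extra reinforcements cannot lower a confidence, so Eq. (3) holds with $Y$ the most frequent confounder. Call a set of words separated when the intervals $(x_h+\ln\lambda_h,\,x_h]$ are pairwise disjoint. The derivations of the characterization (16) and the optimum (18) then go through with $\alpha$ replaced by $-\ln\lambda_h$ for word $h$.

Our results concern randomly sampled words and long times. We have not optimized the constants in front of the power laws, and we make no claim about the short sessions used in experiments. The best age-independent exponent for a given finite lexicon also remains open, since Eqs. (25) and (30) only bound it.

The constant $\ln[(N-1)/C]$ plays two roles in this model. For a learner who compares counts perfectly, it is the exponential rate at which each word is acquired. For a learner subject to Weber's law, it is the total learning exponent that forgetting can distribute over all word frequencies.

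## References

[1] P. Bloom, *How Children Learn the Meanings of Words* (MIT Press, Cambridge, MA, 2000).

[2] J. M. Siskind, Cognition **61**, 39 (1996).

[3] C. Yu and L. B. Smith, Psychol. Sci. **18**, 414 (2007).

[4] K. Smith, A. D. M. Smith, R. A. Blythe and P. Vogt, in *Symbol Grounding and Beyond* (Springer, Berlin, 2006), pp. 31–44.

[5] R. A. Blythe, K. Smith and A. D. M. Smith, Cogn. Sci. **34**, 620 (2010).

[6] R. Reisenauer, K. Smith and R. A. Blythe, Phys. Rev. Lett. **110**, 258701 (2013); arXiv:1302.5526.

[7] R. A. Blythe, A. D. M. Smith and K. Smith, Cognition **151**, 18 (2016); arXiv:1412.2487.

[8] P. F. C. Tilles and J. F. Fontanari, J. Math. Psychol. **56**, 396 (2012); arXiv:1204.1564.

[9] D. Yurovsky and M. C. Frank, Cognition **145**, 53 (2015).

[10] P. Ibbotson, D. G. López and A. J. McKane, Front. Psychol. **9**, 1301 (2018).

[11] J. Holehouse and R. A. Blythe, *Cross-situational learning of large lexicons with finite memory*, arXiv:1809.11047 (2018).

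[12] S. Asmussen, *Applied Probability and Queues*, 2nd ed. (Springer, New York, 2003).

[13] H. Kesten, M. V. Kozlov and F. Spitzer, Compositio Math. **30**, 145 (1975).

[14] H. W. Bode, *Network Analysis and Feedback Amplifier Design* (Van Nostrand, New York, 1945).

[15] G. Grimmett, *Percolation*, 2nd ed. (Springer, Berlin, 1999), Chap. 2.
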